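\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem*{theorem}{Theorem}
\newcommand{\half}{\tfrac12}
\newcommand{\xis}{\xi_{\rm s}}
\newcommand{\xid}{\xi_{\rm d}}
\newcommand{\st}{{\rm st}}
\newcommand{\cas}{\par\smallskip\noindent$\bullet$\hskip 5pt}

\begin{document}

\title{An elementary proof of power-law forgetting\\
in two models of a metaplastic synapse}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mehta and Luck predicted that two infinitely deep cascade models of a synapse
forget according to a power law with a common exponent $\theta$.
We prove this for all admissible parameters with non-zero flipping and descending rates,
when the synapse starts in its default state,
learns a potentiating signal of fixed finite duration,
and is then exposed to white noise.
The proof treats both models at once,
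using monotonicity in the depth, Jensen's inequality and a geometric sum.
One further induction gives the mean polarisation up to constant factors.
It is of order $t^{-\theta}$ in Model~II,
and of order $t^{-\theta}\ln t$ in Model~I,
where the predicted law thus needs a logarithmic correction.
The same estimates establish the transient exponent
of a synapse prepared in its uppermost level.
\end{abstract}

\section{Introduction}

A synapse which changes easily is quick to record an event,
and just as quick to overwrite it.
The cascade model of Fusi, Drew and Abbott~\cite{fusi} eases this conflict
by placing a ladder of hidden states behind each of two synaptic strengths.
The deeper states are the more rigid ones,
and the resulting spread of timescales makes forgetting slow.

Mehta and Luck~\cite{ml} studied two infinitely deep versions of this ladder.
Their main result, also reviewed in~\cite{review},
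is that the trace of a learnt signal decays in both as $t^{-\theta}$, where
\begin{equation}
\theta=1+\frac{\xid}{\xis}
\label{theta}
\end{equation}
involves only a dynamical length $\xid$ and a static length $\xis$.
They reached this law by a scaling argument, supported by numerical data.
They also found a transient exponent $\Theta$,
by assuming a travelling-wave solution
and locating the poles of its Laplace transform, one model at a time.
We know of no earlier complete proof of either prediction.
General results on polynomial decay in Markov chains,
such as those of Pollett~\cite{pollett},
go through renewal or spectral theory
and take a regular tail or spectral edge as their input.

The proof given here uses no transform and no assumed form of the solution.
It follows the mean polarisation as a function of the \emph{initial} depth.
This function is non-negative and non-decreasing,
and it lies below an explicit concave barrier.
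The tools are classical.
Checking monotonicity on increments goes back to the theory of monotone chains~\cite{daley,kk}
and to Siegmund duality~\cite{siegmund},
which is applied to birth and death processes with killing in~\cite{baake}.
Concave time-dependent functions of a Lyapunov function
are familiar from the study of subgeometric convergence~\cite{dfms}.
No theorem from these works, or from~\cite{ml}, is needed below.

The exponent~\eqref{theta} turns out to be correct in both models.
In Model~I, however, the decay carries an extra factor $\ln t$,
so that the prediction holds there as a statement on the exponent,
and fails if it is read as a pure power law.

Section~\ref{models} recalls the models and states the result.
Section~\ref{formalism} introduces the response function and proves its monotonicity,
and Section~\ref{upper} bounds it from above.
The forgetting laws are deduced in Section~\ref{response}
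and discussed in Section~\ref{discussion}.
Appendix~\ref{lower} supplies a matching lower bound,
which is not needed for the universal exponent of potentiating signals.

\section{The models}
\label{models}

We use the definitions of~\cite{ml}.
The synapse has states $(\pm,n)$, where $n=0,1,\dots$ is the depth.
At each time step it receives either a potentiating (LTP) input, $\varepsilon=+1$,
or a depressing (LTD) input, $\varepsilon=-1$.
An LTP input induces the moves
\[
\begin{array}{ll}
(-,n)\to(-,n-1)&\text{with probability }\alpha_n,\\
(-,n)\to(+,\sigma(n))&\text{with probability }\beta_n,\\
(+,n)\to(+,n+1)&\text{with probability }\gamma_n,
\end{array}
\]
and otherwise leaves the state unchanged.
An LTD input does the same with the signs exchanged.
The models differ in the level $\sigma(n)$ reached after a flip,
and we distinguish them by a number $\kappa$:
\cas Model~I: $\sigma(n)=0$ and $\kappa=1$.
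\cas Model~II: $\sigma(n)=n$ and $\kappa=2$.
\par\smallskip\noindent
For $0<\xid,\xis<\infty$, put $q=e^{-1/\xid}$ and $r=e^{-1/\xis}$, so that $qr=q^\theta$.
The rates are
\begin{equation}
\alpha_0=0,\qquad\alpha_n=\alpha q^{n-1}\ \ (n\ge1),\qquad
\beta_n=\beta q^n,\qquad\gamma_n=\gamma q^n.
\end{equation}

Let $P_n(t)$ and $Q_n(t)$ be the probabilities of $(-,n)$ and $(+,n)$.
The polarisation of level $n$ is $D_n=Q_n-P_n$,
and the total polarisation is $D=\sum_nD_n$.
White noise means independent inputs, equal to $\pm1$ with probability $\half$;
all quantities are averaged over it.
The default state is
\begin{equation}
P_n^\st=Q_n^\st=\half(1-r)r^n,
\label{default}
\end{equation}
where $r$ is tied to the rates by the following stationarity conditions.
\cas Model~I:
\begin{equation}
\gamma=\alpha r+\frac{\beta}{q^{-\theta}-1}.
\label{relI}
\end{equation}
\cas Model~II:
\begin{equation}
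\gamma=\alpha r.
\label{relII}
\end{equation}
We assume throughout that the relevant condition holds, and that
\begin{equation}
0<\beta\le1,\qquad0<\gamma\le1,\qquad\alpha\ge0,\qquad\alpha+\beta q\le1.
\label{adm}
\end{equation}
This is the whole parameter domain of~\cite{ml},
apart from the degenerate cases $\beta=0$ (the sign never changes)
and $\gamma=0$ (the depth never changes).

A second exponent is defined by the polynomial
\begin{equation}
\chi(x)=(x-1)(\gamma x-\alpha/q)-\kappa\beta x.
\label{chi}
\end{equation}
As $\chi(0)\ge0>\chi(1)$, its roots obey $0\le z_-<1<z$. We write $z=q^{-\Theta}$.
At $y=q^{-\theta}>1$ we have $\chi(y)=y\,[(y-1)(\gamma-\alpha r)-\kappa\beta]$,
with the following consequences.
\cas Model~I: $\chi(y)=0$ by~\eqref{relI}, so that $\Theta=\theta$.
\cas Model~II: $\chi(y)<0$ by~\eqref{relII}, so that $\Theta>\theta$.
The equation $\chi(z)=0$ reads $\gamma(q^{-\Theta}-q^{-\theta})(1-q^\Theta)=2\beta$,
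which identifies $\Theta$ with the transient exponent of~\cite{ml}.
\par\smallskip

Below, $c$ and $C$ are positive constants, and $a\asymp b$ means $cb\le a\le Cb$.
All constants may depend on the parameters and on the learnt signal,
but not on $n$ or $t$.

\begin{theorem}
Assume~\eqref{adm}, together with~\eqref{relI} in Model~I or~\eqref{relII} in Model~II.
Let the synapse start in its default state,
receive a fixed signal $\varepsilon(1),\dots,\varepsilon(T)$,
and receive white noise afterwards.
\begin{itemize}
\item[\rm(i)]
If the signal is a single LTP input ($T=1$)
or a DC signal (any finite number $T$ of LTP inputs), then in both models
\[
\lim_{t\to\infty}\frac{\ln D(t)}{\ln t}=-\theta.
\]
\item[\rm(ii)]
For these signals, and more generally whenever
$m=\varepsilon(1)+\dots+\varepsilon(T)>0$, we have for large $t$
\[
D(t)\asymp t^{-\theta}\ln t\quad\text{(Model~I)},\qquad
D(t)\asymp t^{-\theta}\quad\text{(Model~II)}.
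\]
\item[\rm(iii)]
If instead the synapse starts in $(+,0)$ and receives only white noise,
then $D(t)\asymp t^{-\Theta}$ for $t\ge2$.
\end{itemize}
\end{theorem}

\section{Formalism}
\label{formalism}

The \emph{response function} $g_n(t)\in[-1,1]$ is the total polarisation
after $t$ steps of white noise, for a synapse started in $(+,n)$.
By symmetry, a start in $(-,n)$ gives $-g_n(t)$.
We have $g_n(0)=1$, and conditioning on the first step gives $g(t+1)=Ag(t)$, where
\begin{equation}
(Af)_n=f_n+\half\gamma_n(f_{n+1}-f_n)-\half\alpha_n(f_n-f_{n-1})
-\half\beta_n(f_n+f_{\sigma(n)}),
\label{A}
\end{equation}
with the convention $f_{-1}=0$.

Because of the flips, the matrix $A$ may have negative entries.
These disappear when we pass to the increments $v_n=f_n-f_{n-1}$.
In both models,
\[
F_n:=f_n+f_{\sigma(n)}=2v_0+\kappa(v_1+\dots+v_n).
\]
Subtracting consecutive rows of~\eqref{A},
we find that the increments of $Af$ are $Bv$, where
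\begin{equation}
\begin{aligned}
(Bv)_0&=(1-\beta)v_0+\half\gamma v_1,\\
(Bv)_n&=(1-\ell q^{n-1})v_n+\half\gamma_nv_{n+1}+\half\alpha_{n-1}v_{n-1}\\
&\qquad+\half(1-q)\beta_{n-1}F_{n-1}\qquad(n\ge1),
\end{aligned}
\label{B}
\end{equation}
and $\ell=\half(\gamma+\alpha+\kappa\beta q)$.
The condition $\alpha+\beta q\le1$ gives $\ell\le1$,
since $\gamma\le1$ in Model~I and $\gamma\le\alpha$ in Model~II.
Hence \emph{all entries of $B$ are non-negative}.

The increments $u_n(t)=g_n(t)-g_{n-1}(t)$ obey $u(t+1)=Bu(t)$,
with $u(0)=(1,0,0,\dots)$.
They therefore stay non-negative:
\begin{equation}
0\le g_0(t)\le g_1(t)\le\dots\le1.
\label{mono}
\end{equation}
By~\eqref{A} and~\eqref{mono},
one step lowers $g_n$ by at most $\half\alpha_n+\beta_n\le q^{n-1}$, so that
\begin{equation}
g_n(t)\ge1-tq^{n-1}.
\label{easy}
\end{equation}

\section{Decay of the response function}
\label{upper}

In this section we show that
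\begin{equation}
g_n(t)\le C\,(1+tq^n)^{-\Theta}\qquad(n,t\ge0).
\label{up}
\end{equation}

Delete the term $-\half\beta_nf_{\sigma(n)}$
from those rows of~\eqref{A} where $\sigma(n)=0$.
This leaves
\[
(Kf)_n=(1-k_n)f_n+\half\gamma_n(f_{n+1}-f_n)-\half\alpha_n(f_n-f_{n-1}),
\]
with $k_0=\half\beta$ and $k_n=\half\kappa\beta_n$ for $n\ge1$.
Since $g_0(t)\ge0$, we have $g(t+1)\le Kg(t)$.
The entries of $K$ are non-negative, because $\beta+\gamma\le2$ and $\ell\le1$.
Its row sums are $w_n=1-k_n\ge\half\gamma_n>0$.

The sequence
\[
H_n=z^n+\gamma z/\beta
\]
satisfies $KH\le H$.
Indeed, for $n\ge1$ the matrix $K$ lowers the constant term
and changes $z^n$ by $\half q^nz^{n-1}\chi(z)=0$,
while $(KH)_0-H_0=\half(\gamma(z-1)-\beta H_0)<0$.

Now put $\eta=\beta/(2\Theta)$ and
\[
\varphi_t(x)=\bigl(1+\eta t\,x^{-1/\Theta}\bigr)^{-\Theta}\qquad(x>0).
\]
This function is non-decreasing and concave,
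as its derivative is $\eta t\,(x^{1/\Theta}+\eta t)^{-\Theta-1}$.
We claim that $g_n(t)\le\varphi_t(H_n)$ for all $n$.
At $t=0$ both sides equal~1.
If the claim holds at time $t$,
Jensen's inequality for the weights $K_{nj}/w_n$ gives
\begin{equation}
g_n(t+1)\le\sum_jK_{nj}\,\varphi_t(H_j)\le w_n\,\varphi_t(H_n/w_n)
=\bigl(w_n^{-1/\Theta}+\eta tH_n^{-1/\Theta}\bigr)^{-\Theta}.
\label{jensen}
\end{equation}
The last expression is at most $\varphi_{t+1}(H_n)$, because
\[
w_n^{-1/\Theta}\ge1+k_n/\Theta\ge1+\eta q^n\ge1+\eta H_n^{-1/\Theta}.
\]
This proves the claim, and~\eqref{up} follows since $H_n^{-1/\Theta}\asymp q^n$.

\section{Response to input signals: power-law forgetting}
\label{response}

\subsection{Single LTP and DC signals}

We describe what has been learnt by the tail sums $E_n=\sum_{k\ge n}D_k$.
By the Markov property,
\begin{equation}
D(T+t)=\sum_{n\ge0}D_n(T)\,g_n(t)=\sum_{n\ge0}E_n(T)\,u_n(t).
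\label{rep}
\end{equation}
The sums may be exchanged because $\sum_n|D_n|\le1$ and $\sum_nu_n\le1$.
Counting the moves which affect the levels $k\ge n$,
we see that an LTP input raises $E_n$ by
\begin{equation}
J_0=2\sum_{k\ge0}\beta_kP_k,\qquad
J_n=\gamma_{n-1}Q_{n-1}+\alpha_nP_n+\kappa\sum_{k\ge n}\beta_kP_k\quad(n\ge1).
\label{J}
\end{equation}
In the default state, $E_n=0$ and $J_n=J_n^\st\asymp(qr)^n=q^{\theta n}$.
The depth grows by at most one at each step, and so
\begin{equation}
P_n(t)+Q_n(t)\le r^{n-T}\qquad(0\le t\le T).
\label{speed}
\end{equation}
Each LTP input after the first thus adds to $E_n$
an amount between $0$ and $Cq^{\theta n}$.
For a single LTP input or a DC signal, it follows that $E_n(T)\asymp q^{\theta n}$.
As $u_n\ge0$, equation~\eqref{rep} gives $D(T+t)\asymp M_\theta(t)$, where for $s>0$
\begin{equation}
M_s(t)=\sum_{n\ge0}q^{sn}u_n(t)=(1-q^s)\sum_{n\ge0}q^{sn}g_n(t).
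\label{M}
\end{equation}

\subsection{The universal exponent}

For $t\ge2$, let $N$ be the least integer such that $tq^{N-1}\le\half$.
Then $q^N\asymp1/t$ and $N\asymp\ln t$.
Splitting at depth $N$ leaves two geometric sums:
\begin{equation}
\sum_{n\ge0}\frac{q^{sn}}{(1+tq^n)^\Theta}
\asymp t^{-\Theta}\sum_{n<N}q^{(s-\Theta)n}+\sum_{n\ge N}q^{sn}
\asymp
\begin{cases}
t^{-s}&(s<\Theta),\\
t^{-\Theta}\ln t&(s=\Theta),\\
t^{-\Theta}&(s>\Theta).
\end{cases}
\label{sum}
\end{equation}
With~\eqref{up}, this bounds $M_\theta$ from above.
For a lower bound, keep only the term $n=N$ in the last sum of~\eqref{M},
and note that $g_N(t)\ge\half$ by~\eqref{easy}.
We obtain:
\cas Model~I ($\Theta=\theta$):
\begin{equation}
c\,t^{-\theta}\le D(T+t)\le C\,t^{-\theta}\ln t.
\label{resI}
\end{equation}
\cas Model~II ($\Theta>\theta$):
\begin{equation}
c\,t^{-\theta}\le D(T+t)\le C\,t^{-\theta}.
\end{equation}
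Since $T$ is fixed, this proves part~(i) of the theorem.

\subsection{Logarithmic factor and transient exponent}

Appendix~\ref{lower} shows that~\eqref{up} is sharp:
\begin{equation}
g_n(t)\asymp(1+tq^n)^{-\Theta}\qquad(n\ge0,\ t\ge2).
\label{sharp}
\end{equation}
The case $n=0$ is part~(iii) of the theorem.
Moreover, $M_s(t)$ now has exactly the order given in~\eqref{sum}.
The upper bound in~\eqref{resI} is therefore the true order of magnitude,
and part~(ii) holds for single LTP and DC signals.

\subsection{General finite signals}

Consider any signal of duration $T$. The bound~\eqref{speed} still applies.
A state at depth $n\ge1$ gains or loses probability only through moves
issued from depths $n-1$, $n$ and $n+1$.
These levels have occupations $O(r^n)$ and rates $O(q^n)$.
Throughout the learning phase,
$P_n$ and $Q_n$ thus differ from their default values by $O(q^{\theta n})$,
a bound which is trivial for $n=0$.
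By~\eqref{J} and its mirror image for LTD inputs,
an input $\varepsilon$ then changes $E_n$ by
$\varepsilon J_n^\st+O(q^{(\theta+1)n})$.
Adding the $T$ contributions and using~\eqref{rep}, we get
\begin{equation}
D(T+t)=m\sum_{n\ge0}J_n^\st\,u_n(t)+O\bigl(M_{\theta+1}(t)\bigr).
\end{equation}
The sum is of order $M_\theta(t)$.
Since $\theta\le\Theta$, equations~\eqref{sum} and~\eqref{sharp} show that
$M_{\theta+1}(t)/M_\theta(t)\to0$ in both models.
For $m>0$ the first term dominates, which completes the proof of part~(ii).

\section{Discussion}
\label{discussion}

The estimate~\eqref{sharp} explains both what the two models share and where they part.
The tail of the learnt polarisation at depth $n$ is of order $q^{\theta n}$.
The scaling argument of~\cite{ml} keeps the levels beyond $N\approx\xid\ln t$,
which the noise has barely touched,
and these contribute $t^{-\theta}$ for either architecture.
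A shallower level still contributes about $q^{\theta n}(tq^n)^{-\Theta}$
to the last sum in~\eqref{M}.
In Model~II these terms grow geometrically with $n$,
and only alter the amplitude.
In Model~I all $N$ of them are of the same order, whence the logarithm.
This agrees with the numerical observation in~\cite{ml}
that the deviations from a pure power law are larger in Model~I.

The constants in our bounds depend on the duration $T$ of the signal.
We have therefore said nothing about the aging regime
explored numerically in~\cite{ml}, where $T$ and $t$ grow together,
nor about exact amplitudes.
The identity~\eqref{rep} and the estimate~\eqref{sharp} do hold for every $T$,
and offer a natural starting point for the study of that regime.

\appendix
\section{The lower bound on the response function}
\label{lower}

We prove the lower bound in~\eqref{sharp}
by comparing $u(t)$ with a fixed vector of the non-negative matrix $B$.
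The comparison is checked directly on the front $tq^n\asymp1$,
and is carried to the upper levels by induction.

\subsection*{A fixed vector}

Define $h$ by $h_0=1$ and $Ah=h$.
Its increments $\nu_n$ satisfy $B\nu=\nu$, and are determined by $\nu_0=1$ and
\[
\gamma_n\nu_{n+1}=\alpha_n\nu_n+\beta_n(h_n+h_{\sigma(n)})\qquad(n\ge0).
\]
By induction, $\nu_n\ge2\beta/\gamma$ for all $n\ge1$.
Dividing by $q^n$ and subtracting consecutive equations gives
\[
\gamma\nu_{n+1}-(\gamma+\alpha/q+\kappa\beta)\nu_n+(\alpha/q)\nu_{n-1}=0\qquad(n\ge2).
\]
The characteristic polynomial of this recursion is $\chi$,
so that $\nu_n=az^n+bz_-^n$ for $n\ge2$.
As $\nu_n\ge2\beta/\gamma$ while $z_-^n\to0$, we must have $a>0$.
Hence
\begin{equation}
\nu_n\asymp q^{-\Theta n}\qquad(n\ge0).
\label{nu}
\end{equation}

\subsection*{The front}

Suppose that $t\ge1$ and $tq^n\le\half q^2$, which forces $n\ge3$.
For $0\le s<t$, the bound~\eqref{easy} gives $g_{n-1}(s)\ge\half$.
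Keeping the first and last terms of $(Bu)_n$ in~\eqref{B}, we find
\[
u_n(s+1)\ge(1-q^{n-1})\,u_n(s)+\tfrac14(1-q)\beta_{n-1}.
\]
Since $(1-q^{n-1})^t\ge1-tq^{n-1}\ge\half$, iteration yields
\begin{equation}
u_n(t)\ge\tfrac18(1-q)\beta\,tq^{n-1}.
\label{front}
\end{equation}

\subsection*{The upper levels}

Put $\delta=q^3/4$. We claim that, for some $c_0>0$,
\begin{equation}
u_n(t)\ge c_0\,\nu_n\,t^{-\Theta}
\qquad\text{whenever }t\ge2\text{ and }tq^n\ge\delta.
\label{claim}
\end{equation}
In the strip $\delta\le tq^n\le\half q^2$,
the increment $u_n(t)$ is bounded below by a positive constant, by~\eqref{front},
and $\nu_nt^{-\Theta}$ is bounded above, by~\eqref{nu}.
At $t=2$ only finitely many $n$ are involved, and for each of them
\[
u_n(2)\ge\half\gamma_nu_{n+1}(1)=\half\gamma_n(1-q)\beta_n>0.
\]
We can thus fix $c_0$ so that~\eqref{claim} holds in these two cases.

The remaining case, $t\ge3$ and $tq^n>\half q^2$, follows by induction on $t$.
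Here $(t-1)q^{n+1}\ge\delta$,
so that~\eqref{claim} holds at time $t-1$ at all depths up to $n+1$.
Row $n$ of $B$ is non-negative and involves only these depths. Therefore
\[
u_n(t)=(Bu(t-1))_n\ge c_0\,(t-1)^{-\Theta}(B\nu)_n\ge c_0\,\nu_n\,t^{-\Theta},
\]
which proves~\eqref{claim}.

Finally, let $t\ge2$.
If $tq^n\ge\delta$, then $g_n(t)\ge u_n(t)\ge c\,(tq^n)^{-\Theta}$,
by~\eqref{nu} and~\eqref{claim}.
If $tq^n<\delta$, then $g_n(t)\ge\frac34$, by~\eqref{easy}.
In both cases $g_n(t)\ge c\,(1+tq^n)^{-\Theta}$, and~\eqref{sharp} is established.

\begin{thebibliography}{9}

\bibitem{fusi}
Fusi S, Drew P J and Abbott L F 2005
Cascade models of synaptically stored memories
{\it Neuron} {\bf 45} 599

\bibitem{ml}
Mehta A and Luck J M 2011
Power-law forgetting in synapses with metaplasticity,
arXiv:1107.1160

\bibitem{review}
Mehta A 2018
Storing and retrieving long-term memories: cooperation and competition in synaptic dynamics,
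arXiv:1807.08686

\bibitem{pollett}
Pollett P 2026
Polynomial decay in absorbing continuous-time Markov chains,
arXiv:2609.27335

\bibitem{daley}
Daley D J 1968
Stochastically monotone Markov chains
{\it Z. Wahrscheinlichkeitstheorie verw. Geb.} {\bf 10} 305

\bibitem{kk}
Keilson J and Kester A 1977
Monotone matrices and monotone Markov processes
{\it Stoch. Proc. Appl.} {\bf 5} 231

\bibitem{siegmund}
Siegmund D 1976
The equivalence of absorbing and reflecting barrier problems
for stochastically monotone Markov processes
{\it Ann. Probab.} {\bf 4} 914

\bibitem{baake}
Baake E, Cordero F, Di Gaspero E and Wakolbinger A 2024
Killing versus catastrophes in birth-death processes and an application to population genetics,
arXiv:2407.08478

\bibitem{dfms}
Douc R, Fort G, Moulines E and Soulier P 2004
Practical drift conditions for subgeometric rates of convergence
{\it Ann. Appl. Probab.} {\bf 14} 1353

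\end{thebibliography}

\end{document}
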